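# A Short Convergence Proof for the Limited-Memory M5 Quasi-Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

De and Kumar proved that their M5–LBFGS method converges globally and R-linearly for a twice continuously differentiable objective whose initial level set is convex and whose Hessian is bounded and uniformly positive definite on that set. We give a shorter, self-contained proof under the same assumptions, for the same algorithm (exact arithmetic, no cap on the number of backtracking trials). Each M5 stage is a step from the current iterate along a convex combination of preconditioned negative gradients. For small damping parameters, all these gradients stay in one ball around the current gradient, and both acceptance conditions follow. The argument needs no expansion of the step and no Hessian bound outside the level set. It gives a smaller contraction factor, so the original theorem follows with its original constants.

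**Keywords:** M5 method, L-BFGS, backtracking, invariant set, global and R-linear convergence

## 1 Introduction

We study an iterative method for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

with $f$ of class $C^2$.

When $n$ is large, a standard choice for (1) is the L-BFGS method of Nocedal [1]. Liu and Nocedal [2] proved its R-linear convergence on uniformly convex problems by estimating traces and determinants. Dimension-free norm estimates for limited-memory matrices appear in Gower, Goldfarb and Richtárik [3] and in Mannel, Aggrawal and Modersitzki [4, Lemma 4.1].

De and Kumar [5] combined L-BFGS with the three-stage M5 scheme of Arroyo, Cordero and Torregrosa [6]. Their main result [5, Theorem 3.16], supported by [5, Theorems 3.12 and 3.15], states that the resulting method converges R-linearly at an explicit rate under the assumptions of Liu and Nocedal. We know of no other proof of this result.

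Two features make the analysis harder than that of L-BFGS. First, the trial points lie on a curve, so line-search estimates do not apply directly. Donnini, Lapucci and Mansueto [7] treat backtracking along curves, but their explicit step-size bound concerns quadratic curves and globally Lipschitz gradients. Second, the stages evaluate $\nabla f$ at points that are not known in advance to lie in the level set, which is the only place where the Hessian bounds are assumed. The proof in [5] therefore enlarges the level set, introduces a new Hessian bound there, and expands the step with a remainder that is tracked through all three stages.

Both difficulties disappear once the terms of the step are collected. If $g$ is the current gradient, $H$ the L-BFGS matrix, $\alpha$ the damping parameter and $y,z$ the intermediate points, the step is

$$-3\alpha H\Big(\tfrac13\,g+\tfrac35\,\nabla f(y)+\tfrac1{15}\,\nabla f(z)\Big).$$

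The weights are positive and sum to one, and the first two stages have the same form. It is therefore enough to find a convex set of vectors $p$ such that a short step along $-Hp$ decreases $f$ and produces a gradient in the same set. A ball around $g$ has this property.

The ingredients have precedents. The ball expresses the relative-error condition used for inexact gradients by Carter [8] and, in line searches, by Berahas, Cao and Scheinberg [9]. Passing a property through the stages of a method by convexity is the idea behind the strong-stability-preserving schemes of Shu and Osher [10]. The outer plan (matrix bounds, sufficient decrease, then Polyak's inequality [11]) is classical and is also the plan of [5].

Under Assumption 3.1 and the parameter restrictions (6), this paper contributes the following.

1. One invariance lemma, applied three times, shows that all small damping parameters are accepted. It replaces the enlarged level set, the expansion and the remainder estimates of [5].
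2. Positive definiteness and both spectral bounds for the L-BFGS matrices are read from one identity, without the direct BFGS update.
3. Finite backtracking, global convergence and R-linear convergence follow with constants that improve on those of [5] and do not depend on $f$ outside the level set.

Section 2 recalls the method, and Section 3 contains the proof. Section 4 compares the two arguments, and Section 5 concludes. We write $\|\cdot\|$ for the Euclidean norm, and $A\preceq B$ when $B-A$ is positive semidefinite.

## 2 Damped M5–LBFGS method

The method described here is that of [5], in the form analysed there.

### 2.1 The damped M5 step

Write $g_k=\nabla f(x_k)$. The method stops if and only if $g_k=0$. Otherwise, a trial value $\alpha>0$ determines

$$y=x_k-\alpha H_kg_k, \tag{2}$$

$$z=y-5\alpha H_k\nabla f(y), \tag{3}$$

$$d_k(\alpha)=z-\tfrac{\alpha}{5}H_k\big(-16\nabla f(y)+\nabla f(z)\big)-x_k . \tag{4}$$

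The next iterate is $x_{k+1}=x_k+d_k(\alpha_k)$, with $\alpha_k$ chosen as in Section 2.3.

### 2.2 The L-BFGS matrix

Fix an integer $m\ge1$ and numbers $\varepsilon_{\rm curv},\gamma_{\rm init}>0$. The pair $s_k=x_{k+1}-x_k$, $r_k=g_{k+1}-g_k$ enters the memory if $s_k^Tr_k\ge\varepsilon_{\rm curv}\|s_k\|^2$. The memory is initially empty and holds the latest $m$ pairs that have entered it. To form $H_k$, start from $\gamma_kI$ and apply

$$H\mapsto H^+=\Big(I-\frac{sr^T}{s^Tr}\Big)H\Big(I-\frac{rs^T}{s^Tr}\Big)+\frac{ss^T}{s^Tr} \tag{5}$$

for each stored pair $(s,r)$, oldest first. Here $\gamma_k=s^Tr/r^Tr$ for the newest stored pair, and $\gamma_k=\gamma_{\rm init}$ if the memory is empty.

### 2.3 The acceptance rule

Let

$$c_1\in(0,1),\qquad c_d\in(0,3),\qquad \beta\in(0,1). \tag{6}$$

Then $\alpha_k$ is the first member of the infinite sequence $1,\beta,\beta^2,\dots$ that passes the descent test and the Armijo test [12]:

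$$-g_k^Td_k(\alpha)\ge c_d\,\alpha\,g_k^TH_kg_k, \tag{7}$$

$$f(x_k+d_k(\alpha))\le f(x_k)+c_1\,g_k^Td_k(\alpha). \tag{8}$$

## 3 Convergence analysis

Throughout this section, (6) and the following assumption, which is [5, Assumption 3.1], are in force.

**Assumption 3.1** (Objective function). *We have $f\in C^2(\mathbb R^n)$, the set $\mathcal L_0=\{x: f(x)\le f(x_0)\}$ is convex, and for some $0<m_f\le L_f<\infty$,*

$$m_fI\preceq\nabla^2f(x)\preceq L_fI\qquad(x\in\mathcal L_0). \tag{9}$$

### 3.1 Consequences of Assumption 3.1

The first lemma is standard. The second inequality in (10) is Polyak's [11].

**Lemma 3.2.**

*(a) For $x,x'\in\mathcal L_0$ we have $\nabla f(x')-\nabla f(x)=G(x'-x)$, where $G$ is symmetric and $m_fI\preceq G\preceq L_fI$.*

*(b) The function $f$ has a unique global minimizer $x^*$. With $f^*=f(x^*)$, every $x\in\mathcal L_0$ satisfies*

$$\frac{m_f}{2}\|x-x^*\|^2\le f(x)-f^*\le\frac{\|\nabla f(x)\|^2}{2m_f},\qquad \|\nabla f(x)\|\le L_f\|x-x^*\|. \tag{10}$$

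*Proof.* The segment from $x$ to $x'$ lies in $\mathcal L_0$, so $G=\int_0^1\nabla^2f(x+t(x'-x))\,dt$ has the properties in (a). On the same segment, Taylor's theorem gives

$$f(x')\ge f(x)+\nabla f(x)^T(x'-x)+\frac{m_f}{2}\|x'-x\|^2. \tag{11}$$

Taking $x=x_0$ shows that $\|x'-x_0\|\le2\|g_0\|/m_f$ for all $x'\in\mathcal L_0$. Thus the closed set $\mathcal L_0$ is compact. A minimizer $x^*$ of $f$ on $\mathcal L_0$ is a global minimizer, so $\nabla f(x^*)=0$.

Using (11) with base point $x^*$ gives the first inequality in (10), and hence uniqueness. The right side of (11) is always at least $f(x)-\|\nabla f(x)\|^2/(2m_f)$, so $x'=x^*$ gives the second inequality. The third follows from (a). ∎

### 3.2 Bounds on the L-BFGS matrices

We keep the constants of [5, eq. (23)]. With $\underline\gamma=\min\{\gamma_{\rm init},1/L_f\}$, $\bar\gamma=\max\{\gamma_{\rm init},1/m_f\}$ and $q=1+L_f/m_f$, they are

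$$\mu=\big(1/\underline\gamma+mL_f\big)^{-1},\qquad M=q^{2m}\bar\gamma+\frac1{m_f}\sum_{i=0}^{m-1}q^{2i}. \tag{12}$$

Since $m\ge1$ and $q\ge2$, we have $M\ge5/m_f$, and so

$$\mu L_f\le1,\qquad ML_f\ge5. \tag{13}$$

**Lemma 3.3** (Spectral bounds). *If $x_0,\dots,x_k$ are distinct points of $\mathcal L_0$, then $H_k$ is symmetric and $\mu I\preceq H_k\preceq MI$.*

*Proof.* Each stored pair has $s\ne0$ and $r=Gs$, with $G$ as in Lemma 3.2(a). Since $m_fG\preceq G^2\preceq L_fG$,

$$s^Tr\ge m_f\|s\|^2>0,\qquad \|r\|\le L_f\|s\|,\qquad m_f\,s^Tr\le\|r\|^2\le L_f\,s^Tr .$$

In particular $\underline\gamma\le\gamma_k\le\bar\gamma$.

Consider one update (5), which preserves symmetry, and suppose that $aI\preceq H\preceq bI$ with $a>0$. Write a vector $v$ as $v=w+tr$, where $t=s^Tv/s^Tr$. Then

$$v^TH^+v=w^THw+t^2\,s^Tr. \tag{14}$$

We have $|t|\,\|r\|\le(L_f/m_f)\|v\|$, so $\|w\|\le q\|v\|$. Also $t^2s^Tr\le\|v\|^2/m_f$. Hence $H^+\preceq(q^2b+1/m_f)I$. In the other direction, the Cauchy–Schwarz inequality and (14) give

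$$\|v\|^2\le\big(\|w\|+|t|\,\|r\|\big)^2\le\Big(\frac1a+L_f\Big)\Big(a\|w\|^2+\frac{t^2\|r\|^2}{L_f}\Big)\le\Big(\frac1a+L_f\Big)v^TH^+v .$$

Thus an update replaces $1/a$ by $1/a+L_f$ and $b$ by $q^2b+1/m_f$. Starting from $a=\underline\gamma$ and $b=\bar\gamma$, at most $m$ updates give the claim. ∎

The upper estimate is the one in [5, Lemma 3.10]. Identity (14) is the usual proof that BFGS preserves positive definiteness (see [5, Lemma 3.7]); here it also supplies the lower bound.

### 3.3 The damped M5 step

Put

$$\eta=\frac{\min\{1-c_1,\;3-c_d\}}{3}\in\Big(0,\frac13\Big),\qquad \tau=\frac{\eta}{2ML_f},\qquad \alpha_*=\frac{\tau}{6}. \tag{15}$$

In this subsection we fix a point $x=x_k\in\mathcal L_0$ with $g=g_k\ne0$, and assume that $H=H_k$ is symmetric positive definite with $H\preceq MI$. Define

$$\langle u,v\rangle=u^THv,\qquad |u|=\langle u,u\rangle^{1/2},\qquad \mathcal B=\{p:\ |p-g|\le\eta|g|\}.$$

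The ball $\mathcal B$ is closed and convex. For $p,p'\in\mathcal B$, the triangle and Cauchy–Schwarz inequalities give

$$|p|<2|g|,\qquad\langle g,p\rangle\ge(1-\eta)|g|^2>0, \tag{16}$$

and, because $1-c_1\ge3\eta$ and $\eta<\frac13$,

$$\langle p',p\rangle-c_1\langle g,p\rangle=(1-c_1)\langle g,p\rangle+\langle p'-g,p\rangle\ge\big(3\eta(1-\eta)-2\eta\big)|g|^2>0. \tag{17}$$

**Lemma 3.4** (Invariant ball). *If $p\in\mathcal B$ and $0\le t\le\tau$, then*

$$\nabla f(x-tHp)\in\mathcal B\qquad\text{and}\qquad f(x-tHp)\le f(x)-c_1t\,\langle g,p\rangle. \tag{18}$$

*Proof.* Write $x(t)=x-tHp$. Let $T$ be the largest number in $[0,\tau]$ such that $\nabla f(x(t))\in\mathcal B$ for all $t\in[0,T]$. It exists because $\nabla f$ is continuous, $\mathcal B$ is closed and $g\in\mathcal B$. On $[0,T]$, inequality (17) gives

$$\frac{d}{dt}f(x(t))=-\langle\nabla f(x(t)),p\rangle\le-c_1\langle g,p\rangle<0 .$$

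So (18) holds on $[0,T]$, and $x(T)\in\mathcal L_0$. Lemma 3.2(a) now gives $\nabla f(x(T))-g=-T\,GHp$. Using $|u|\le\sqrt M\|u\|$, $\|Hp\|\le\sqrt M|p|$ and (16), we obtain

$$|\nabla f(x(T))-g|\le TML_f|p|<2\tau ML_f|g|=\eta|g| .$$

Thus $\nabla f(x(T))$ is an interior point of $\mathcal B$. By continuity and the maximality of $T$, it follows that $T=\tau$. ∎

**Proposition 3.5** (Small trial values are accepted). *In the setting of this subsection, every $\alpha\in(0,\alpha_*]$ satisfies (7) and (8).*

*Proof.* Collecting terms in (2)–(4) gives

$$
\begin{aligned}
y&=x-\alpha Hp_1, & p_1&=g,\\
z&=x-6\alpha Hp_2, & p_2&=\tfrac16g+\tfrac56\nabla f(y),\\
x+d_k(\alpha)&=x-3\alpha Hp_3,\qquad & p_3&=\tfrac13g+\tfrac35\nabla f(y)+\tfrac1{15}\nabla f(z).
\end{aligned} \tag{19}
$$

The lengths $\alpha$, $6\alpha$ and $3\alpha$ are at most $\tau$. Since $p_1\in\mathcal B$, Lemma 3.4 gives $\nabla f(y)\in\mathcal B$, so $p_2\in\mathcal B$ by convexity. The lemma then gives $\nabla f(z)\in\mathcal B$, so $p_3\in\mathcal B$.

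Now $-g^Td_k(\alpha)=3\alpha\langle g,p_3\rangle$. Hence (8) is the inequality in (18) for $p=p_3$ and $t=3\alpha$. Finally, (7) follows from (16), because $3(1-\eta)\ge c_d$. ∎

### 3.4 Finite backtracking and sufficient decrease

Define

$$j_*=\min\{j\in\mathbb N_0:\beta^j\le\alpha_*\},\qquad\Gamma_*=c_1c_d\,\mu\,\beta\,\alpha_* .$$

By (13) and (15), $\alpha_*<1/180$.

**Theorem 3.6** (Finite backtracking). *Under Assumption 3.1 and (6), the method is well defined and its iterates lie in $\mathcal L_0$. Whenever $g_k\ne0$, every $\alpha\in(0,\alpha_*]$ satisfies (7) and (8), the backtracking ends after at most $j_*$ reductions with $\alpha_k>\beta\alpha_*$, and*

$$f(x_k)-f(x_{k+1})\ge c_1c_d\,\alpha_k\,g_k^TH_kg_k\ge\Gamma_*\|g_k\|^2. \tag{20}$$

*Proof.* Suppose inductively that $x_0,\dots,x_k$ have been generated with strictly decreasing function values, and that $g_k\neq0$. These are distinct points of $\mathcal L_0$, so $\mu I\preceq H_k\preceq MI$ by Lemma 3.3. Proposition 3.5 therefore applies, and at most $j_*$ reductions occur.

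Either $\alpha_k=1$, or $\alpha_k/\beta$ was rejected and so exceeds $\alpha_*$. In both cases $\alpha_k>\beta\alpha_*$. Now (8), (7) and $H_k\succeq\mu I$ give (20). In particular $f(x_{k+1})<f(x_k)$, which completes the induction. ∎

### 3.5 Global and R-linear convergence

If the method stops at iteration $k_0$, we set $x_k=x_{k_0}$ for $k>k_0$. Put $R_0=[2(f(x_0)-f^*)/m_f]^{1/2}$.

**Theorem 3.7** (Global and R-linear convergence). *Under Assumption 3.1 and (6), the number $\theta_*=1-2m_f\Gamma_*$ lies in $(0,1)$, and for all $k\ge0$,*

$$f(x_k)-f^*\le\theta_*^k\big(f(x_0)-f^*\big),\qquad\|x_k-x^*\|\le R_0\,\theta_*^{k/2},\qquad\|g_k\|\le L_fR_0\,\theta_*^{k/2}. \tag{21}$$

*Thus $x_k\to x^*$ R-linearly. Moreover,*

$$\sum_{k=0}^\infty\|g_k\|^2\le\frac{f(x_0)-f^*}{\Gamma_*},\qquad\|x_k-x^*\|\le\frac{\|g_k\|}{m_f}, \tag{22}$$

*so the method can stop only at $x^*$.*

*Proof.* Since $m_f\mu\le1$ by (13), we have $0<2m_f\Gamma_*<6\alpha_*<1$. Let $\delta_k=f(x_k)-f^*$. By (20) and (10),

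$$\delta_k-\delta_{k+1}\ge\Gamma_*\|g_k\|^2\ge2m_f\Gamma_*\,\delta_k ,$$

where the first inequality is trivial if $g_k=0$. Hence $\delta_{k+1}\le\theta_*\delta_k$, which gives the first bound in (21). The other two follow from (10). Summing $\Gamma_*\|g_k\|^2\le\delta_k-\delta_{k+1}$ gives the first bound in (22), and the first two inequalities in (10) give the second. ∎

### 3.6 The original constants

The proof of convergence is complete. It remains to check that it yields the exact statements of [5]. There one assumes $g_0\neq0$, fixes $\rho>0$, and lets $L'$ be the larger of $L_f$ and the maximum of $\|\nabla^2f\|$ within distance $\rho$ of the compact set $\mathcal L_0$. The remaining constants are

$$C=ML'(3M+M^2L'),\qquad C_s=3M+C,\qquad C_\rho=\max\{6M+5M^2L',\,C_s\},$$

$$\bar\alpha=\min\Big\{1,\ \frac{(3-c_d)\mu}{C},\ \frac{2(1-c_1)c_d\mu}{L'C_s^2},\ \frac{\rho}{C_\rho L_fR_0}\Big\}, \tag{23}$$

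together with $\bar j=\min\{j\in\mathbb N_0:\beta^j\le\bar\alpha\}$, $\Gamma=c_1c_d\mu\beta\bar\alpha$ and $\theta=1-2m_f\Gamma$.

**Corollary 3.8.** *Suppose that Assumption 3.1 and (6) hold and $g_0\ne0$. Let $\sigma=ML_f$. For every $\rho>0$,*

$$0<\bar\alpha\le\frac{36}{\sigma(\sigma+3)}\,\alpha_*<\alpha_* .$$

*Consequently $0<\theta_*<\theta<1$, and Theorems 3.6 and 3.7 remain true with $\bar\alpha,\bar j,\Gamma,\theta$ in place of $\alpha_*,j_*,\Gamma_*,\theta_*$.*

*Proof.* All entries in (23) are positive. Since $L'\ge L_f$ and $\sigma\ge5$, we have $C_s\ge C\ge M\sigma(\sigma+3)$ and $L'C_s\ge\sigma^2(\sigma+3)>2c_d$. So the third entry in (23) is at most $(1-c_1)\mu/C$. Together with the second entry and $\mu\le1/L_f$, this gives

$$\bar\alpha\le\frac{3\eta\mu}{C}\le\frac{3\eta}{\sigma^2(\sigma+3)}=\frac{36}{\sigma(\sigma+3)}\,\alpha_* ,$$

and $\sigma(\sigma+3)\ge40$. Hence $\bar j\ge j_*$, $0<\Gamma<\Gamma_*$ and $\theta_*<\theta<1$. The substitution therefore only weakens each conclusion. ∎

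This proves [5, Theorems 3.12, 3.15 and 3.16] with the constants stated there. Solving $L_fR_0\theta^{k/2}\le\varepsilon$ for $k$ gives the iteration bound of [5, Corollary 3.17].

## 4 Discussion

The proof in [5] passes through eight lemmas, and the present one through three. The main saving is in the treatment of the step. In [5], each stage is compared with its first-order approximation and is kept inside an auxiliary neighbourhood of $\mathcal L_0$. This requires the constants $\rho$, $L'$, $C$, $C_s$ and $C_\rho$, as well as a bound on the gradient over $\mathcal L_0$. Here those quantities appear only in the comparison of Section 3.6.

Lemma 3.4 avoids them because its two conclusions support each other. While the gradient is in $\mathcal B$, the function decreases and the path stays in $\mathcal L_0$. While the path is in $\mathcal L_0$, the gradient cannot leave $\mathcal B$ before time $\tau$. No error accumulates across the stages, since all of them use the same ball. Measuring that ball in the norm defined by $H_k$ also removes $\mu$ from the acceptance threshold, which is simply

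$$\alpha_*=\frac{\min\{1-c_1,\;3-c_d\}}{36\,ML_f}.$$

The limitations are those of the original theorem. The constant $M$ grows exponentially with the memory size, so $\theta_*$ is a worst-case guarantee and should not be read as a prediction of practical speed. The analysis does not cover rounding errors, a fixed cap on the number of trials, or objectives that violate Assumption 3.1.

## 5 Conclusions

Each stage of the damped M5 step uses a convex combination of gradients, and for small damping parameters these gradients stay in a ball around the current one. Under Assumption 3.1 and the restrictions (6), this fact gives a short proof of finite backtracking, global convergence and R-linear convergence for M5–LBFGS. The resulting contraction factor is smaller than the one obtained by De and Kumar, and it involves only the algorithmic parameters and the Hessian bounds on the initial level set.
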